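# The exact range of Gaussian deviations for variable bandwidth kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, on the logarithmic scale, how far into the tails the central limit theorem of Nakarmi and Sang for the plug-in variable bandwidth kernel density estimator extends. We work at a point where the density is positive and continuous. The kernel is smooth, nonnegative, compactly supported and maximal at the origin, and the pilot bandwidth satisfies $h_1=o(h_2)$ and $nh_1^d\to\infty$. The lower tail is Gaussian throughout the moderate deviation range. For the square root law, the upper tail is Gaussian only up to an explicit threshold that tends to zero, beyond which a cluster of observations takes over. We find the exact exponent for all bounded deviations larger than the scale of the central limit theorem. Among smooth nondecreasing clipping functions $\alpha$ of polynomial growth, the upper tail is Gaussian in the whole moderate range if and only if $\alpha^d(s)=O(\log s)$.

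## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. observations from a density $f$ on $\mathbb R^d$, and let $K$ be a probability kernel. The classical kernel density estimator is
$$
\hat f(t;h)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).\tag{1.1}
$$
For symmetric $K$ its bias is generally of order $h^2$, however smooth $f$ is. Abramson [1] found that the order improves to $h^4$ when the bandwidth attached to $X_i$ is proportional to $f^{-1/2}(X_i)$. Terrell and Scott [15] showed that this square root law can fail unless small values of $f$ are clipped.

McKay [10] introduced a clipping under which the estimator remains a probability density. His *ideal* estimator uses the bandwidth $h/\alpha(f(X_i))$, where $\alpha$ is smooth, $\alpha\ge c>0$, and $\alpha(s)=s^{1/2}$ for large $s$. Replacing $f$ by a pilot estimator, as in Hall and Marron [7], gives the *true* estimator
$$
\hat f(t;h_1,h_2)=\frac1{nh_2^d}\sum_{i=1}^n\alpha^d(\hat f(X_i;h_1))\,K\Big(\frac{t-X_i}{h_2}\,\alpha(\hat f(X_i;h_1))\Big),\tag{1.2}
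$$
where $h_1$ and $h_2$ depend on $n$. Giné and Sang [6] obtained its almost sure uniform rate of convergence. Put
$$
m=nh_1^d,\qquad N=nh_2^d,\qquad \lambda=N/m,\qquad \Delta_n=\hat f(t;h_1,h_2)-\mathbb E\hat f(t;h_1,h_2).
$$
Nakarmi and Sang [13, Theorem 5.1] proved that $\sqrt N\Delta_n$ is asymptotically normal, with a variance that can be written as
$$
\sigma^2=f(t)\,\alpha^d\int\Big(K+\frac{f(t)\alpha'}{\alpha}L\Big)^2,\qquad L(u)=dK(u)+u\cdot\nabla K(u).\tag{1.3}
$$
Here $\alpha$ and $\alpha'$ are evaluated at $f(t)$. They treat four times differentiable densities, with $h_2$ proportional to $n^{-1/(8+d)}$ and $h_1^2+(m^{-1}\log h_1^{-1})^{1/2}=o(h_2^2)$. In particular, $m\to\infty$ and $\lambda\to\infty$.

Call a positive sequence $\varepsilon_n$ *moderate* if $\varepsilon_n\to0$ and $N\varepsilon_n^2\to\infty$. The normal law suggests that
$$
-\log\mathbb P(\Delta_n>\varepsilon_n)\sim\frac{N\varepsilon_n^2}{2\sigma^2}.\tag{1.4}
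$$
For (1.1), the analogous statement holds for every moderate sequence, and fixed deviations have exponent of order $nh^d$; see Louani [9], Gao [4], and Mokkadem, Pelletier and Worms [11]. The ideal estimator is also an average of independent bounded variables and behaves in the same way. We know of no earlier deviation principle for (1.2).

We show that the true estimator behaves differently. Under conditions (A1)–(A3) of Section 2, which require only continuity and positivity of $f$ at $t$, the square root law satisfies (1.4) **if and only if** $\limsup\varepsilon_n/\varepsilon_n^*\le1$, where
$$
\varepsilon_n^*=\Big(\frac{d+1}{d\lambda}\Big)^{\frac d{2d+2}}\Big(\frac{2\sigma^2\log\lambda}{(d+2)K(0)}\Big)^{\frac{d+2}{2d+2}}\longrightarrow0.\tag{1.5}
$$
We also find the exponent beyond this threshold. For fixed $\varepsilon>0$ it is
$$
-\log\mathbb P(\Delta_n>\varepsilon)\sim\frac{2\,\varepsilon^{2/(d+2)}}{(d+2)K(0)}\;N\lambda^{-d/(d+2)}\log\lambda=o(N).\tag{1.6}
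$$
The leading term depends neither on $f$ nor on the clipping of small values.

The lower tail has no such transition. For general $\alpha$ satisfying (A2), the upper tail is Gaussian for all moderate sequences exactly when $\alpha^d(s)=O(\log s)$. Thus the square root law needs clipping from below to control its bias, and clipping from above to keep Gaussian tails. All these results concern logarithms of probabilities at a fixed point $t$.

The cause is that observations in a tight cluster raise one another's pilot values, so that their total contribution grows faster than their number. Competition between Gaussian fluctuations and one large contribution goes back to Nagaev [12], for independent variables with stretched exponential tails. Our variational formula has the form found in that setting by Brosset, Klein, Lagnoux and Petit [2]. Chatterjee and Harel [3] proved that an excess of edges in a random geometric graph is produced by one clique, and we borrow their separation of crowded cells from ordinary ones. In (1.2) the summands are dependent and nonlinear, and the pilot contributes to both the Gaussian part and the cluster.

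Section 2 decomposes the estimator in a Poisson model, and Section 3 bounds the remainder. Section 4 contains three changes of measure. The main theorems are stated and proved in Section 5, and Section 6 applies them to the setting of [13].

## 2. Preliminary decomposition

We assume the following throughout.

- **(A1)** $K\ge0$ integrates to one, vanishes outside the unit ball, has a Lipschitz gradient, and satisfies $\kappa:=K(0)=\max K$.
- **(A2)** $\alpha:[0,\infty)\to[c,\infty)$, with $c>0$, is nondecreasing, twice continuously differentiable, and of at most polynomial growth.
- **(A3)** $f$ is continuous at $t$ and $f(t)>0$. Moreover, $h_2\to0$, $h_1/h_2\to0$ and $nh_1^d\to\infty$.

Any bounded support reduces to the unit ball by rescaling $K$ and the bandwidths. Inequalities are asserted for large $n$, and $C$ denotes a constant independent of $n$ that may change from line to line. We write $\mu(\varphi)=\int\varphi\,d\mu$.

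For a finite counting measure $\eta$, define
$$
K_x(v)=K\Big(\frac{x-v}{h_1}\Big),\qquad \tilde f(x)=\frac{\eta(K_x)}m,\qquad \Psi(x,s)=\alpha^d(s)K\Big(\frac{t-x}{h_2}\alpha(s)\Big),
$$
$$
T(\eta)=\int\Psi(x,\tilde f(x))\,\eta(dx).
$$
If $\eta=\sum_{i\le n}\delta_{X_i}$, then $T=N\hat f(t;h_1,h_2)$. The function $\Psi$ vanishes for $|x-t|>h_2/c$. For $s$ in a bounded interval, $\Psi$ and $\partial_s\Psi$ are bounded and $\partial_s\Psi$ is Lipschitz in $s$, uniformly in $x$ and $n$.

The symbols $\mathbb P,\mathbb E$ refer to the sample. Under $P$, with expectation $E$, let $\eta$ be a Poisson process with intensity $\mu(dx)=nf(x)dx$, and put $\nu=\eta-\mu$.

Let $Q_j$, $j\in J$, be the cubes of a grid of mesh $h_1$ that meet the ball $\{|x-t|\le h_2/c\}$. Let $U_j$ be the cube concentric with $Q_j$ of side $3h_1$, and put $M_j=\eta(U_j)$ and $U=\bigcup_jU_j$. Then $|J|\le C\lambda$ and $\mu(U)\le CN$. The set $J$ splits into $3^d$ classes, within each of which the $U_j$ are disjoint.

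We have $T=\sum_j\xi_j$, where
$$
\xi_j=\int_{Q_j}\Psi(x,\tilde f(x))\,\eta(dx)
$$
depends only on the points in $U_j$. Set
$$
f_1(x)=\mu(K_x)/m,\qquad \psi(x)=\Psi(x,f_1(x)),\qquad g(x)=\partial_s\Psi(x,f_1(x)),
$$
$$
w_j(v)=1_{Q_j}(v)\psi(v)+\frac1m\int_{Q_j}g(x)K_x(v)\,\mu(dx).
$$
The $w_j$ are uniformly bounded, and $w_j$ vanishes outside $U_j$. Define $R_j$ by
$$
\xi_j=\mu(1_{Q_j}\psi)+\nu(w_j)+R_j.\tag{2.1}
$$
With $w=\sum_jw_j$ and $W=\nu(w)$, we obtain
$$
S:=T-ET=W+\sum_j(R_j-ER_j).\tag{2.2}
$$

The function $w$ is uniformly bounded, and
$$
w(v)=\psi(v)+\int(gf)(v+h_1u)K(u)\,du.
$$
Also $\partial_s\Psi=\alpha^{d-1}\alpha'L(\alpha\,(t-x)/h_2)$. Therefore (A3) gives
$$
w(t-h_2z)\to\alpha^d\Big(K+\frac{f(t)\alpha'}\alpha L\Big)(\alpha z),
$$
with $\alpha,\alpha'$ evaluated at $f(t)$. By bounded convergence, $\mu(w^2)\sim\sigma^2N$. Note that $\sigma^2>0$, since $\int K=1$ and $\int L=0$. It follows that $\Lambda(\theta):=\log Ee^{\theta W}=\mu(e^{\theta w}-1-\theta w)$ satisfies
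$$
\Lambda(\theta)\le CN\theta^2\quad(|\theta|\le1),\qquad \Lambda(\theta_n)\sim\tfrac12\sigma^2N\theta_n^2\quad(\theta_n\to0).\tag{2.3}
$$

Define $P_\theta$ by $dP_\theta/dP=e^{\theta W-\Lambda(\theta)}$. Under $P_\theta$, the process $\eta$ is Poisson with intensity $e^{\theta w}\mu$. Choose $C_0\ge1$ such that $E_\theta M_j\le C_0m$ for $|\theta|\le1$, and put $A=e^2C_0$. A Poisson variable with mean at most $a$ reaches a level $l\ge a$ with probability at most $(ea/l)^l$. Hence
$$
P_\theta(M_j\ge l)\le(eC_0m/l)^l\le e^{-l},\qquad l\ge Am,\quad|\theta|\le1.\tag{2.4}
$$

## 3. The remainder

Although $\xi_j$ is typically of order $m$, the remainder $R_j$ is of order one.

**Proposition 3.1.** *There is $\theta_0>0$ such that, uniformly in $j$,*
$$
E\big[e^{\theta_0|R_j|}1\{M_j\le Am\}\big]\le C.\tag{3.1}
$$
*On $\{M_j>Am\}$,*
$$
-CM_j\le R_j\le\xi_j+CM_j\le CM_j\,\alpha^d(\kappa M_j/m).\tag{3.2}
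$$
*For $|\theta|\le1$ and $l\ge Am$,*
$$
E_\theta\big[R_j^21\{M_j>l\}\big]\le Ce^{-l/2}.\tag{3.3}
$$
*Moreover, $E\xi_j\le Cm$ and $ES^2\le CN$.*

**Proof.** We have $0\le\xi_j\le\kappa M_j\alpha^d(\kappa M_j/m)$, and $|R_j-\xi_j|\le C(M_j+m)$ by (2.1). This gives (3.2). Together with (2.4) and the polynomial growth of $\alpha$, it also gives (3.3) and $E\xi_j\le Cm$.

On $\{M_j\le Am\}$ both $\tilde f$ and $f_1$ are bounded on $Q_j$, and $\tilde f(x)-f_1(x)=\nu(K_x)/m$. Taylor's formula yields
$$
|R_j|\le\frac1m\Big|\iint1_{Q_j}(x)g(x)K_x(v)\,\nu(dx)\nu(dv)\Big|+\frac C{m^2}\int_{Q_j}\nu(K_x)^2\,\eta(dx).\tag{3.4}
$$
Condition on $M_j=M\le Am$. The points $Y_1,\dots,Y_M$ in $U_j$ are then i.i.d. with law $\pi=\mu(\cdot\cap U_j)/\mu(U_j)$. On $U_j$,
$$
\nu=\nu_0+M'\pi,\qquad \nu_0=\sum_i(\delta_{Y_i}-\pi),\qquad M'=M-\mu(U_j).
$$
Let $\|\cdot\|_p$ denote the conditional $L^p$ norm, $p\ge2$. We use the inequality
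$$
\Big\|\sum_iZ_i\Big\|_p^2\le(p-1)\sum_i\|Z_i\|_p^2
$$
for martingale differences $Z_i$ (Rio [14]). It gives $\|\nu_0(\varphi)\|_p\le C\sqrt{pm}$ for bounded $\varphi$. After conditioning on $Y_i$, it gives the same bound for $\nu_0(K_{Y_i})$.

For a bounded function $\varphi(x,v)$, let $\varphi_0$ be its second Hoeffding projection with respect to $\pi$. Then
$$
(\nu_0\otimes\nu_0)(\varphi)=\sum_{i,i'}\varphi_0(Y_i,Y_{i'}).
$$
The diagonal is $O(m)$. The rest is the sum of the martingale differences $Z_i=\sum_{i'<i}[\varphi_0(Y_i,Y_{i'})+\varphi_0(Y_{i'},Y_i)]$. Given $Y_i$, each $Z_i$ is a sum of independent centered bounded terms, so $\|Z_i\|_p\le C\sqrt{pm}$. Hence $\|(\nu_0\otimes\nu_0)(\varphi)\|_p\le Cpm$.

Substituting these bounds in (3.4) gives
$$
\|R_j\|_p\le C\big(p+M'^2/m\big).
$$
Summing the exponential series, we get $E[e^{\theta|R_j|}\mid M_j=M]\le C+e^{C\theta M'^2/m}$ for small $\theta>0$. Bernstein's inequality gives $P(|M'|\ge u)\le2e^{-u^2/(Cm)}$ for $0\le u\le Am$, and (3.1) follows.

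Finally, $ER_j^2\le C$ by (3.1) and (3.3). Each $U_j$ meets a bounded number of the others, so $ES^2\le C(N+\lambda)\le CN$. ∎

**Proposition 3.2.** *For $u>0$,*
$$
P\Big(\sum_j(V_j-EV_j)>u\Big)\le\exp\big\{-C^{-1}\min(u^2/\lambda,\ \theta_1u)\big\}\tag{3.5}
$$
*in each of the following cases.*

*(a) $V_j=-R_j$ or $V_j=\pm R_j1\{M_j\le Am\}$, and $\theta_1$ is a small positive constant.*

*(b) $\alpha^d(s)=O(\log s)$, $V_j=R_j$, and $\theta_1$ is a small positive constant.*

*(c) $\alpha^d(s)=s^q$ for large $s$ and some $q>0$, $V_j=R_j1\{M_j\le rm\}$ with $r\ge A$, and $\theta_1=C^{-1}r^{-q}\log r$. The constants do not depend on $r$.*

**Proof.** By (3.2), the constants can be chosen so that $\theta_1\le\theta_0/2$ and
$$
\theta_1V_j\le\tfrac12\,l\log\frac l{eC_0m}\qquad\text{on }\{M_j=l\},\quad l>Am.
$$
In case (c) this uses $s^{-q}\log s\ge C^{-1}r^{-q}\log r$ for $A\le s\le r$. Thus (2.4), (3.1) and (3.2) give $E[V_j^2(1+e^{\theta_1V_j})]\le C$.

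Since $e^x\le1+x+\frac12x^2\max(1,e^x)$, we have $\log Ee^{\theta(V_j-EV_j)}\le C\theta^2$ for $0\le\theta\le\theta_1$. Within each of the $3^d$ classes the $V_j$ are independent. Hölder's inequality across the classes, as in Janson [8], gives
$$
\log E\exp\Big\{\theta\sum_j(V_j-EV_j)\Big\}\le C\lambda\theta^2,\qquad 0\le\theta\le3^{-d}\theta_1.
$$
Now apply Markov's inequality and optimize in $\theta$. ∎

## 4. Changes of measure

The first proposition returns from the Poisson model to the sample.

**Proposition 4.1.** *Let $\mathcal A_n$ be events determined by the points in $U$. Then $\mathbb P(\mathcal A_n)\le2P(\mathcal A_n)$. If $P(\mathcal A_n)\ge e^{-I_n}$ with $1\le I_n=O(N)$, then*
$$
\log\mathbb P(\mathcal A_n)\ge-I_n-O(1+h_2^dI_n).
$$
*Moreover, $\mathbb ET-ET=O(\sqrt N)$.*

**Proof.** Given $\eta(U)=l$, the points in $U$ have the same law in both models. If $\mathrm{Po}_a$ is the Poisson mass function with mean $a$, then
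$$
\frac{\mathbb P(\eta(U)=l)}{P(\eta(U)=l)}=\frac{\mathrm{Po}_{n-\mu(U)}(n-l)}{\mathrm{Po}_n(n)}.
$$
Since $\mu(U)=o(n)$, Stirling's formula shows that this ratio is at most $2$. For $l\le n/2$ it is at least $C^{-1}\exp\{-C(l-\mu(U))^2/n\}$.

By Bernstein's inequality, $P(|\eta(U)-\mu(U)|>C\sqrt{NI_n})\le e^{-I_n}/2$ for a suitable $C$. Removing this event from $\mathcal A_n$ proves the lower bound. Finally, $|\mathbb ET-ET|\le\mathbb E|S|\le2E|S|\le C\sqrt N$. ∎

The second produces Gaussian deviations of either sign.

**Proposition 4.2.** *Suppose that $u=u_n$ satisfies $u^2/N\to\infty$ and $u/N\to0$. Put $\theta=u/(\sigma^2N)$, and let $P_\theta(\mathcal E_n)\to1$. Then, for each $\delta>0$,*
$$
P\big(|S-u|<\delta|u|,\ \mathcal E_n\big)\ge\exp\Big\{-(1+o(1))\frac{u^2}{2\sigma^2N}\Big\}.
$$

**Proof.** We have $E_\theta W=\mu(w(e^{\theta w}-1))\sim u$ and $\operatorname{Var}_\theta W=O(N)$. Hence $W/u\to1$ in $P_\theta$-probability. In view of (2.2), (2.3) and $dP/dP_\theta=e^{\Lambda(\theta)-\theta W}$, it suffices to show that $\sum_j(R_j-ER_j)=o(|u|)$ in $P_\theta$-probability.

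Write $R_j=V_j+V_j'$, with $V_j=R_j1\{M_j\le Am\}$. The Cauchy–Schwarz inequality and (2.3) give $P_\theta(\cdot)\le e^{Cu^2/N}P(\cdot)^{1/2}$. Both $u^2/\lambda$ and $|u|$ are of larger order than $u^2/N$. Thus Proposition 3.2(a) shows that $\sum_j(V_j-EV_j)=o(|u|)$ in $P_\theta$-probability.

By (3.3), $\operatorname{Var}_\theta\sum_jV_j'\le C\lambda=o(u^2)$. For $|s|\le1$,
$$
\Big|\frac d{ds}E_sV_j'\Big|=\big|\operatorname{Cov}_s\big(V_j',\eta(w1_{U_j})\big)\big|\le Ce^{-m/4}\sqrt m\le C.
$$
Therefore $\sum_j|E_\theta V_j'-EV_j'|\le C\lambda|\theta|\le C|u|/m=o(|u|)$. Chebyshev's inequality completes the proof. ∎

The third adds a cluster.

**Proposition 4.3.** *Let $D$ be a ball centered at $t$. Let $\zeta$ consist of $l$ i.i.d. points with law $\mu(\cdot\cap D)/\mu(D)$, independent of $\eta$. For any measurable set $\mathcal A$ of configurations,*
$$
P(\eta\in\mathcal A)\ge\Big(\frac{\mu(D)}{2l}\Big)^lP\big(\eta+\zeta\in\mathcal A,\ \eta(D)\le l\big).\tag{4.1}
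$$
*If $Z_D$ is the sum of the $\xi_j(\eta)$ over those $j$ for which $U_j$ meets $D$, then*
$$
T(\eta+\zeta)\ge T(\eta)-Z_D+\int\Psi\Big(x,\frac{(\eta+\zeta)(K_x)}m\Big)\zeta(dx).\tag{4.2}
$$

**Proof.** The law of $\eta+\zeta$ given $\eta(D)=i$ is the law of $\eta$ given $\eta(D)=i+l$. For $i\le l$,
$$
\frac{P(\eta(D)=i+l)}{P(\eta(D)=i)}=\frac{\mu(D)^l\,i!}{(i+l)!}\ge\Big(\frac{\mu(D)}{2l}\Big)^l.
$$
Summing over $i$ proves (4.1). For (4.2), note that $\xi_j$ is unchanged if $U_j$ misses $D$, and that $\Psi\ge0$. ∎

## 5. Moderate and large deviations

Throughout this section,
$$
y=N\varepsilon_n,\qquad G=\frac{N\varepsilon_n^2}{2\sigma^2}=\frac{y^2}{2\sigma^2N}.
$$
All exponents below are $O(N)$, and they change by a factor $1+o(1)$ when $y$ is shifted by $O(\sqrt N)$. By Proposition 4.1, it therefore suffices to study $S$ under $P$ in place of $N\Delta_n$ under $\mathbb P$.

### 5.1. General clipping functions

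**Theorem 5.1.** *Assume (A1)–(A3).*

*(i) For every moderate sequence, $-\log\mathbb P(\Delta_n<-\varepsilon_n)\sim G$.*

*(ii) Suppose that $\alpha^d(s)=O(\log s)$ as $s\to\infty$. Then $-\log\mathbb P(\Delta_n>\varepsilon_n)\sim G$ for every moderate sequence, and $\limsup N^{-1}\log\mathbb P(\Delta_n>\varepsilon)<0$ for every $\varepsilon>0$.*

*(iii) Suppose that $\limsup_{s\to\infty}\alpha^d(s)/\log s=\infty$. Then $N^{-1}\log\mathbb P(\Delta_n>\varepsilon)\to0$ for every $\varepsilon>0$, and $\log\mathbb P(\Delta_n>\varepsilon_n)=o(G)$ for some moderate sequence.*

**Proof.** For (i), fix $\delta\in(0,1)$. By (2.2), (2.3) and Proposition 3.2(a),
$$
P(S<-y)\le e^{-(1-\delta)^2(1+o(1))G}+\exp\big\{-C^{-1}\min(\delta^2y^2/\lambda,\ \delta y)\big\}.\tag{5.1}
$$
Since $y^2/\lambda\asymp mG$ and $y\asymp G/\varepsilon_n$, the second term is negligible. Letting $\delta\downarrow0$ gives the upper bound. Proposition 4.2 gives the matching lower bound.

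The same argument with Proposition 3.2(b) proves the first assertion of (ii). For $y=N\varepsilon$, (2.3) and (3.5) bound both terms by $e^{-N/C}$, with $C$ depending on $\varepsilon$. This proves the second assertion.

For (iii), fix $\varepsilon>0$ and a large $s$, and write $s=(1+\rho)f(t)$. Let $v_d$ be the volume of the unit ball. Apply Proposition 4.3 to the ball $D$ of radius $bh_2$, where
$$
\rho f(t)v_db^d\kappa\,\alpha^d(s)=8\varepsilon,\qquad l=\lceil\rho\mu(D)\rceil\sim\frac{8\varepsilon N}{\kappa\alpha^d(s)}.
$$
As $s\to\infty$, we have $b\alpha(s)\to0$. We may thus assume that $K(z)\ge3\kappa/4$ for $|z|\le2b\alpha(s)$.

Let $Y$ be a point of $\zeta$. With probability tending to one, its distance from the boundary of $D$ exceeds $h_1$. Given such a $Y$, the pilot value $(\eta+\zeta)(K_Y)/m$ has mean $s+o(1)$ and variance $O(1/m)$. By Markov's inequality, with probability tending to one, at least nine tenths of the added points contribute at least $2\kappa\alpha^d(s)/3$ each. The integral in (4.2) is then at least $4\varepsilon N$.

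Next, $EZ_D\le C\mu(D)\le C\varepsilon N/\rho$, with $C$ independent of $s$. Hence $P(Z_D>\varepsilon N)\le1/4$ if $s$ is large. Also $P(S<-\varepsilon N)\to0$ and $P(\eta(D)>l)\to0$. Therefore (4.1) and (4.2) give $P(S\ge2\varepsilon N)\ge\frac12(3\rho)^{-l}$. By Proposition 4.1,
$$
\limsup_{n\to\infty}\ -\frac1N\log\mathbb P(\Delta_n>\varepsilon)\le\frac{8\varepsilon\log(3\rho)}{\kappa\,\alpha^d(s)}.
$$
The right side tends to zero along a suitable sequence $s\to\infty$.

Finally, let $\delta_n=-N^{-1}\log\mathbb P(\Delta_n>1)\to0$. The sequence $\varepsilon_n=(\delta_n+1/N)^{1/4}$ is moderate, and $-\log\mathbb P(\Delta_n>\varepsilon_n)\le N\varepsilon_n^4=o(G)$. ∎

### 5.2. The square root law and other power laws

Suppose now that $\alpha^d(s)=s^q$ for all large $s$, where $q>0$. The square root law is the case $q=d/2$. Put
$$
\gamma=\frac1{1+q},\qquad B=\frac{\gamma m}\kappa(\lambda\varepsilon_n)^\gamma\log(e+\lambda\varepsilon_n),\qquad I=\min_{0\le\omega\le1}\big\{(1-\omega)^2G+\omega^\gamma B\big\}.
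$$
Here $\omega$ will be the fraction of the deviation produced by a cluster. We have $I=G\phi(B/G)$, where
$$
\phi(\tau)=\min_{0\le\omega\le1}\{(1-\omega)^2+\tau\omega^\gamma\}.
$$
The function $\phi$ is continuous and nondecreasing, and $\phi(\tau)\sim\tau$ as $\tau\downarrow0$. Moreover, $\phi(\tau)=1$ exactly when
$$
\tau\ge\tau_*:=\max_{0\le\omega\le1}\omega^{1-\gamma}(2-\omega).
$$
This maximum is attained at $\omega_*=2(1-\gamma)/(2-\gamma)$.

For $\tau\ne\tau_*$, the minimizer $\omega(\tau)$ in the definition of $\phi$ is unique. It equals $0$ for $\tau>\tau_*$ and $1$ for $\tau=0$. For $0<\tau<\tau_*$, the derivative of the objective is strictly convex, positive near $0$ and at $1$, and negative at $\omega_*$. Its larger zero is then the minimizer, so $\omega(\tau)>\omega_*$.

Let $F$ be the largest pilot value $\hat f(X_i;h_1)$ among the observations with $|X_i-t|\le h_2/c$, with $F=0$ if there are none.

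**Theorem 5.2.** *Assume (A1)–(A3), and let $\alpha^d(s)=s^q$ for all large $s$. For every bounded positive sequence $\varepsilon_n$ with $N\varepsilon_n^2\to\infty$,*
$$
-\log\mathbb P(\Delta_n>\varepsilon_n)\sim I.\tag{5.2}
$$
*If in addition $B/G\to\tau\in[0,\infty)$ with $\tau\ne\tau_*$, then $\lambda\varepsilon_n\to\infty$ and, conditionally on $\Delta_n>\varepsilon_n$,*
$$
F/(\lambda\varepsilon_n)^\gamma\longrightarrow\omega(\tau)^\gamma\qquad\text{in probability}.\tag{5.3}
$$

**Proof.** Note that $\lambda\varepsilon_n=y/m$ and
$$
\frac BG=\frac{2\sigma^2\gamma}\kappa\,\lambda\,(\lambda\varepsilon_n)^{\gamma-2}\log(e+\lambda\varepsilon_n).\tag{5.4}
$$
Passing to subsequences, we may assume that $B/G\to\tau\in[0,\infty]$, and that $y/m$ is either bounded or tends to infinity. Call a sequence of events *negligible* if the logarithm of its probability, divided by $I$, tends to $-\infty$.

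Suppose first that $y/m$ is bounded. Then $\varepsilon_n\to0$, $\tau=\infty$ and $I\sim G=o(m)$. Since $y\ge\sqrt N$, we also have $\log\lambda=o(m)$. By (2.4), the event that some $M_j$ exceeds $Am$ is negligible. By (3.3), $\sum_jE|R_j|1\{M_j>Am\}\to0$. The argument of (5.1), with $V_j=R_j1\{M_j\le Am\}$, gives the upper bound on $P(S>y)$. Proposition 4.2 gives the lower bound.

From now on let $y/m\to\infty$. Put
$$
\rho=(y/m)^\gamma,\qquad k=m\rho/\kappa,\qquad r=\rho/\log\rho.
$$
Then
$$
y=\kappa k\rho^q,\qquad B\sim k\log\rho=o(y),\qquad \log N=o(rm).\tag{5.5}
$$
The last relation holds because $m\rho\ge y^\gamma\ge N^{\gamma/2}$ and $\log\rho=O(\log N)$.

Let $\bar G=\lim G/I$ and $\bar B=\lim B/I$, both in $[1,\infty]$. With the convention $0\cdot\infty=0$, the properties of $\phi$ give
$$
\min_{0\le\omega\le1}\{\bar G(1-\omega)^2+\bar B\omega^\gamma\}=1.\tag{5.6}
$$
If $\bar G<\infty$, then $G=O(B)=o(y)$, and hence $\varepsilon_n\to0$.

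*Step 1: lower bound.* Let $\omega$ minimize (5.6). If $\omega=0$, Proposition 4.2 suffices, so assume that $\omega>0$. Fix $\delta>0$. In Proposition 4.3, take $D$ of radius $h_1/\log\rho$ and $l=\lceil(\omega+2\delta)^\gamma k\rceil$. Then
$$
l\log\big(2l/\mu(D)\big)\sim(\omega+2\delta)^\gamma B.
$$
Let $\mathcal E_n$ be the event that $M_j\le Am$ for the boundedly many $j$ such that $U_j$ meets $D$. By (2.4), $P_\theta(\mathcal E_n)\to1$ uniformly in $|\theta|\le1$. On $\mathcal E_n$ we have $\eta(D)\le l$ and $Z_D\le Cm=o(y)$.

On $\mathcal E_n$, every added point $x$ has pilot value $s=(1+o(1))\kappa l/m$, uniformly, because $D$ has radius $o(h_1)$. Since $\rho^{1+q}=\lambda\varepsilon_n=O(\lambda)$,
$$
\alpha(s)\frac{|t-x|}{h_2}\le C(\rho^q/\lambda)^{1/d}\to0.
$$
The integral in (4.2) is therefore
$$
(1+o(1))\,\kappa l\,(\kappa l/m)^q=(1+o(1))(\omega+2\delta)y.
$$
Thus $T(\eta+\zeta)-ET>y$ on the event $\mathcal E_n\cap\{S>(1-\omega-\delta)y\}$.

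If $\omega=1$, this event has probability tending to one, by Chebyshev's inequality. If $\omega<1$, then $\bar G<\infty$, and Proposition 4.2 bounds its probability below by $e^{-(1+o(1))(1-\omega)^2G}$. Applying (4.1) and letting $\delta\downarrow0$, we obtain
$$
\liminf I^{-1}\log P(S>y)\ge-1.\tag{5.7}
$$

*Step 2: the cost of crowded cells.* Call $j$ *crowded* if $M_j>rm$. Let $H$ be the number of points in the union of the crowded $U_j$. We claim that, for fixed $a>0$ and uniformly in $|\theta|\le1$,
$$
P_\theta(H\ge ak)\le e^{-(a+o(1))B}.\tag{5.8}
$$
Put $p=\lceil3^dak/(rm)\rceil=O(\log\rho)$. Each point lies in at most $3^d$ of the $U_j$, so any $p$ crowded sets together contain at least $ak$ points. Hence, if $H\ge ak$, some union of at most $p$ sets $U_j$ contains at least $ak$ points.

By (5.5), there are at most $(C\lambda)^p=e^{o(B)}$ such unions. For each of them, the probability of containing $ak$ points is at most
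$$
\Big(\frac{eC_0pm}{ak}\Big)^{ak}=e^{-(a+o(1))k\log\rho}.
$$
This proves (5.8).

Write $b_n=W^+/y$ and $a_n=H/k$. For $a,b\ge0$, we have
$$
\limsup I^{-1}\log P(b_n\ge b,\ a_n\ge a)\le-\Gamma(b,a),\qquad\Gamma(b,a):=\bar Gb^2+\bar Ba.\tag{5.9}
$$
For $b=0$ this is (5.8). For $b>0$ and $\bar G=\infty$, it follows from $P(W\ge by)\le e^{-G/C}$, which is a consequence of (2.3) and $y=O(N)$. For $b>0$ and $\bar G<\infty$, take $\theta=by/(\sigma^2N)\to0$ in
$$
P(W\ge by,\ H\ge ak)\le e^{\Lambda(\theta)-\theta by}P_\theta(H\ge ak).
$$

The function $\Gamma$ has compact level sets, and (5.9) implies exponential tightness of $(b_n,a_n)$. Covering compact sets by finitely many quadrants, we conclude that for every closed $\mathcal C\subset[0,\infty)^2$,
$$
\limsup I^{-1}\log P\big((b_n,a_n)\in\mathcal C\big)\le-\inf_{\mathcal C}\Gamma.\tag{5.10}
$$

*Step 3: upper bound.* With $V_j=R_j1\{M_j\le rm\}$, (2.2) becomes
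$$
S=W+\sum_j(V_j-EV_j)+\sum_{j\text{ crowded}}R_j-\sum_jE\big[R_j1\{M_j>rm\}\big].
$$
The last sum is $O(\lambda e^{-rm/4})=o(1)$, by (3.3) and (5.5). For the first sum, apply Proposition 3.2(c), in which
$$
\frac{y^2}{\lambda}\asymp mG\gg I,\qquad \theta_1y\asymp k(\log\rho)^{1+q}\gg B\ge I.
$$
This sum is therefore at most $\delta_ny$ outside a negligible event, for some deterministic $\delta_n\to0$.

Define $F$ from $\eta$ as it was defined from the sample. By (3.2) and $\alpha^d(s)\le s^q+C$,
$$
\sum_{j\text{ crowded}}R_j\le\kappa HF^q+CH,\qquad F\le\frac\kappa m\max(H,rm).
$$
Also $P(a_n>2)\le e^{-(2+o(1))I}$, by (5.8). Thus, outside an event of probability at most $e^{-(2+o(1))I}$, we have $a_n\le2$ and
$$
\frac Sy\le b_n+a_n\Big(\frac F\rho\Big)^q+o(1),\qquad \frac F\rho\le a_n+o(1),\tag{5.11}
$$
with deterministic error terms.

In particular, $S>y$ then implies $b_n+a_n^{1+q}\ge1-o(1)$. By (5.6), the minimum of $\Gamma$ on $\{b+a^{1+q}\ge1\}$ is $1$. Since $\Gamma$ has compact level sets, (5.10) gives $\limsup I^{-1}\log P(S>y)\le-1$. Together with (5.7), this proves (5.2).

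*Step 4: the conditional limit.* Let $\tau<\infty$ and $\tau\ne\tau_*$. By (5.4), we are in the case $y/m\to\infty$. The only minimizer of $\Gamma$ on $\{b+a^{1+q}\ge1\}$ is $(1-\omega,\omega^\gamma)$, where $\omega=\omega(\tau)$.

By (5.10), the event that $S>y$ and $(b_n,a_n)$ lies outside a fixed neighborhood of this point has probability at most $e^{-(1+\delta)I}$, for some $\delta>0$. Proposition 4.1 transfers this bound, and the bound on the exceptional event in (5.11), to the sample.

Comparing with (5.2), we see that, conditionally on $\Delta_n>\varepsilon_n$, the pair $(b_n,a_n)$ tends to $(1-\omega,\omega^\gamma)$ in probability. The second inequality in (5.11) gives $F/\rho\le\omega^\gamma+o(1)$ in conditional probability. If $\omega>0$, the first gives $(F/\rho)^q\ge\omega^{1-\gamma}-o(1)$. Since $1-\gamma=q\gamma$, this proves (5.3). ∎

**Corollary 5.3.** *Assume (A1)–(A3), and let $\alpha(s)=s^{1/2}$ for all large $s$. A bounded positive sequence $\varepsilon_n$ with $N\varepsilon_n^2\to\infty$ satisfies (1.4) if and only if $\limsup\varepsilon_n/\varepsilon_n^*\le1$, where $\varepsilon_n^*$ is given by (1.5). For every fixed $\varepsilon>0$, (1.6) holds.*

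**Proof.** Here
$$
\gamma=\frac2{d+2},\qquad\omega_*=\frac d{d+1},\qquad\tau_*=\frac{d+2}{d+1}\Big(\frac d{d+1}\Big)^{d/(d+2)}.
$$
By Theorem 5.2, (1.4) is equivalent to $\liminf B/G\ge\tau_*$. The right side of (5.4) is decreasing in $\varepsilon_n$. At $\varepsilon_n=a\varepsilon_n^*$, with $a>0$ fixed, it tends to $\tau_*a^{\gamma-2}$, because $\log(\lambda\varepsilon_n^*)\sim(\log\lambda)/(2-\gamma)$. This proves the first assertion. For fixed $\varepsilon$, we have $B/G\to0$, so $I\sim B$, which is (1.6). ∎

The transition is discontinuous in structure. As $\varepsilon_n/\varepsilon_n^*$ crosses $1$, the fraction of the deviation produced by the cluster jumps from $0$ to $d/(d+1)$.

## 6. Application

Consider the hypotheses of [13, Theorem 5.1], with a kernel that is maximal at the origin. After rescaling the kernel, (A1)–(A3) hold. Under those hypotheses, [13, Proposition 3.1] gives
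$$
\mathbb E\hat f(t;h_1,h_2)-f(t)=O(h_2^4)=O(N^{-1/2}).
$$
Corollary 5.3 therefore also holds with $\hat f(t;h_1,h_2)-f(t)$ in place of $\Delta_n$. No pilot bandwidth allowed there gives Gaussian upper tails in the whole moderate range.

The size of the loss depends on the undersmoothing. The simulation in [13] uses $d=1$, $h_1=n^{-1/5}$ and $h_2=n^{-1/9}$. For these bandwidths, $\varepsilon_n^*\asymp n^{-1/45}(\log n)^{3/4}$, so the effect sets in slowly. The hypotheses also allow $m=\sqrt N(\log n)^2$. The exponent in (1.6) is then $N^{(d+4)/(2d+4)+o(1)}$, whereas Bernstein's inequality gives an exponent of order at least $N$ for the ideal estimator.

Theorem 5.1 supplies a remedy. Leave $\alpha$ unchanged up to a level strictly above $\sup f$, and continue it smoothly and monotonically to a constant. The resulting estimator is still a probability density. In the setting of [13] the pilot is uniformly consistent (Giné and Guillou [5]), so the new estimator equals (1.2) with probability tending to one and has the same limit law around $f(t)$. By Theorem 5.1, both tails of its deviation from its mean are Gaussian on the logarithmic scale throughout the moderate range.

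## References

[1] Abramson, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* 10, 1217–1223.

[2] Brosset, F., Klein, T., Lagnoux, A. and Petit, P. Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.

[3] Chatterjee, S. and Harel, M. (2020). Localization in random geometric graphs with too many edges. *Ann. Probab.* 48, 574–621.

[4] Gao, F. (2003). Moderate deviations and large deviations for kernel density estimators. *J. Theoret. Probab.* 16, 401–418.

[5] Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 907–921.

[6] Giné, E. and Sang, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. *IMS Collections* 9, 128–149.

[7] Hall, P. and Marron, J. S. (1988). Variable window width kernel estimates of probability densities. *Probab. Theory Related Fields* 80, 37–49.

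[8] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24, 234–248.

[9] Louani, D. (1998). Large deviations limit theorems for the kernel density estimator. *Scand. J. Statist.* 25, 243–253.

[10] McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canad. J. Statist.* 21, 367–375.

[11] Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives. *Aust. N. Z. J. Stat.* 47, 489–502.

[12] Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* 14, 51–64.

[13] Nakarmi, J. and Sang, H. (2018). Central limit theorem for the variable bandwidth kernel density estimators. *J. Korean Statist. Soc.* 47, 201–215. arXiv:1712.00541.

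[14] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

[15] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* 20, 1236–1265.
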